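# The Limiting Error of Maximum Margin Boosting with Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When $L_1$-Boost and $\varepsilon$-Boost are run to the end, they return a maximum margin ensemble. We determine how well this ensemble predicts when the weak learners are decision trees, the dimension is fixed, and each label is flipped with probability $\eta$. In the plane, with $m$ examples, the maximum margin has order $(\log m)^{3/2}/m$. The test score of every nearly optimal ensemble is asymptotically Gaussian, and its error converges to an explicit number $\mathcal E(\eta)$. This number is strictly above the Bayes error, and depends on neither the target concept nor the tree depth $q\ge2$. Its excess over the Bayes error is $\eta^{9/4+o(1)}$ as $\eta\to0$. For depth two the limit holds along all sample sizes and is unchanged by any fixed number of irrelevant features. For larger depths it holds outside a set of sample sizes of logarithmic density zero.

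## 1 Introduction

Boosting builds a weighted vote of weak learners, and its resistance to overfitting is usually explained by margins [1]. Xi and Xiang [2], following Rosset, Zhu and Hastie [3], bounded how fast $L_1$-Adaboost and $\varepsilon$-Adaboost approach the maximum margin $\theta^*$. Their experiment uses noisy planar data, with and without irrelevant features. It raises two questions: how large is $\theta^*$, and how good is the classifier that attains it?

Boosting with early stopping is consistent [4], but much less is known about its final classifier. On the line, boosting forever behaves like the nearest neighbor rule [5]. Wyner et al. [6] argue from experiments that in higher dimension large trees fit noise so locally that little harm is done. The sharp results that we know [7, 8, 9] concern linear weak learners whose number of input features grows with the sample size. They do not apply to trees in fixed dimension.

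We give the exact limit for trees of fixed depth in the plane, and for trees of depth two with additional irrelevant features. The overfitting is tempered in the sense of [10], and no fixed increase in depth reduces it. Our analysis rests on the fact that the ensemble fits noise with rectangles of about $\log m$ different aspect ratios. A test point meets one rectangle of each shape, which produces a central limit theorem with only two features.

The proof uses Gordon's comparison theorem [11], whose convex and blockwise uses are developed in [12, 13]. It also uses Lindeberg replacement as in [14], and planar entropy and discrepancy bounds [15, 16].

Section 2 describes the model. Section 3 gives the main theorem, Section 4 adds irrelevant features, and Section 5 evaluates the limit. Section 6 concludes. The longer proofs are in the Appendix.

## 2 $L_1$-Boost and $\varepsilon$-Boost with Trees

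The examples $(x_1,y_1),\dots,(x_m,y_m)$ are independent. Each $x_i$ is uniform on $[0,1]^2$; by monotone rescaling this covers any two independent continuous features. Fix a measurable concept $c:[0,1]^2\to\{\pm1\}$ and $\eta\in(0,1/2)$. The label is $y=Yc(x)$, where $Y$ is an independent sign with $P(Y=-1)=\eta$.

Let $\mathcal H$ be the $\pm1$-valued trees with axis-parallel splits and depth at most $q$, where $q\ge2$ is fixed. Let $|f|_1$ be the least $\sum|\alpha_j|$ over representations $f=\sum\alpha_jh_j$. We also allow integrals over $\mathcal H$. This makes the balls compact in $L^2$ and changes nothing on a finite sample.

Three elementary facts will be used.

- Composition with nondecreasing maps of the coordinates does not increase $|f|_1$.
- Every tree is a combination, of bounded total weight, of indicators of anchored rectangles $[0,u]$.
- Every rectangle $R$ has $|1_R|_1\le4$, and so $|f1_R|_1\le C|f|_1$.

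Say that $f$ *fits* if $y_if(x_i)\ge1$ for all $i$. Then
$$1/\theta^*=\min\{|f|_1: f\text{ fits}\}.$$

**Definition 1.** A data-dependent sequence $f_m$ is *margin maximizing* if $f_m$ fits with probability tending to one and $\theta^*|f_m|_1\to1$ in probability.

$L_1$-Adaboost and $L_1$-Logit minimize the exponential and logistic losses subject to $|f|_1\le\varrho$. $\varepsilon$-Adaboost repeatedly adds $\varepsilon$ times the tree of steepest descent for the exponential loss.

## 3 Margin Analysis

Let $Z$ be a standard normal variable independent of $Y$, with distribution function $\Phi$. Define
$$\omega(\mu,\sigma)=\big(E(1-Y\mu-\sigma Z)_+^2\big)^{1/2},\qquad(\mu_*,\sigma_*)=\arg\min_{\mu\in\mathbb R,\ \sigma>0}\frac{\omega(\mu,\sigma)^2}{\sigma},\tag{1}$$
and put $\omega_*=\omega(\mu_*,\sigma_*)$.

A minimizer exists because $\omega^2\ge\frac\eta2(1+\mu^2+\sigma^2)$. The gradient of $\omega$ there is $(0,\omega_*/2\sigma_*)$. With $\xi_*=(1-Y\mu_*-\sigma_*Z)_+$, the tangent plane is also $E[\xi_*(1-Y\mu-\sigma Z)]/\omega_*$. The Cauchy–Schwarz inequality therefore gives
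$$\Gamma(\mu,\sigma):=\omega(\mu,\sigma)-\frac{\omega_*}2\Big(1+\frac\sigma{\sigma_*}\Big)\ge0.\tag{2}$$
Equality requires $(1-Y\mu-\sigma Z)_+$ to be proportional to $\xi_*$ for both values of $Y$, which forces $(\mu,\sigma)=(\mu_*,\sigma_*)$. So the convex function $\Gamma$ has a unique zero, and the minimizer in (1) is unique.

**Theorem 1.** *There are numbers $r_m\asymp m/(\log m)^{3/2}$ and a set $\mathcal M$ of sample sizes of logarithmic density one, both independent of $c$, with the following properties as $m\to\infty$ in $\mathcal M$.*

*(a) $r_m\theta^*\to1$ in probability.*

*(b) For every margin maximizing sequence, the law of $c(x)f_m(x)$ at a fresh point, given $f_m$, converges weakly in probability to $N(\mu_*,\sigma_*^2)$. The test error converges in probability to*
$$\mathcal E(\eta)=\eta+(1-2\eta)\,\Phi(-\mu_*/\sigma_*)>\eta.$$

*If $q=2$, then $\mathcal M$ contains all sample sizes.*

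The proof uses a definition and three lemmas. Write $\|\cdot\|$ for the $L^2$ norm, and let $W$ be white noise on the square.

**Definition 2.** Put
$$U(t)=E\max_{|f|_1\le t}\{W(f)-\tfrac12\|f\|^2\}.$$
Define $t_m$ by $U(t_m)=3m\omega_*^2/(8\sigma_*^2)$. Set $\kappa=2\sigma_*^2/(\omega_*\sqrt m)$ and $r=r_m=\kappa t_m$.

**Lemma 1.1.** *We have $r_m\asymp m/(\log m)^{3/2}$. Along a set $\mathcal M$ as described in Theorem 1, $U(\lambda t_m)/U(t_m)\to\lambda^{2/3}$ for every $\lambda>0$.*

*Proof.* Tile the square with rescaled solutions. See A.1 and A.3. □

**Lemma 1.2.** *Along $\mathcal M$, $r\theta^*\le1+o_P(1)$. If $f_m$ fits and $|f_m|_1\le(1+o_P(1))r$, then $cf_m$ has the limit law in Theorem 1(b).*

*Proof.* Split each ensemble into a simple part and a Gaussian part, then use (2). See A.4. □

**Lemma 1.3.** *Along $\mathcal M$, $r\theta^*\ge1-o_P(1)$.*

*Proof.* Fit the sample on average, then show that the optimal example weights cannot concentrate. See A.5. □

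*Proof of Theorem 1.* Lemmas 1.2 and 1.3 give (a). A margin maximizing sequence thus has $|f_m|_1=(1+o_P(1))r$, and Lemma 1.2 gives its limit law. That law has no atom at zero, and the test label is flipped independently, so the error formula follows. □

**Corollary 1.1.** *Along $\mathcal M$, the error of $L_1$-Adaboost and of $L_1$-Logit tends to $\mathcal E(\eta)$ if $\varrho\sqrt{\log m}/m\to\infty$. The same holds for $N$ rounds of $\varepsilon$-Adaboost if $\varepsilon=o((\log m)^{3/2}/m)$ and $N\varepsilon\sqrt{\log m}/m\to\infty$. Ties may be broken arbitrarily.*

*Proof.* In both $L_1$ problems the optimal total loss is at most $me^{-\varrho\theta^*}$, which tends to zero. Hence the margin is at least $\theta^*-\ln(2m)/\varrho$.

Each round of $\varepsilon$-Adaboost multiplies the loss by at most
$$\cosh\varepsilon-\theta^*\sinh\varepsilon\le\exp(\varepsilon^2/2-\theta^*\tanh\varepsilon).$$
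As in [2], its margin is then at least $\theta^*-\varepsilon-\ln m/(N\varepsilon)$. All these margins are $(1-o_P(1))\theta^*$, so the rescaled outputs are margin maximizing. □

## 4 Irrelevant Features

In the stump experiment of [2], irrelevant features enlarge the margin. For trees of depth two we can say by how much, and show that the limiting error does not move.

**Theorem 2.** *Let $q=2$, let $x$ be uniform on $[0,1]^d$ for a fixed $d\ge2$, and let $c$ depend on two coordinates. Then $r_m\theta^*\to\sqrt{d(d-1)/2}$ in probability, and Theorem 1(b) holds unchanged.*

*Proof.* Run the planar argument on all pairs of features together. See A.6. □

## 5 The Size of the Limiting Error

**Theorem 3.** *As $\eta\to0$, $\mathcal E(\eta)-\eta=\eta^{9/4+o(1)}$.*

*Proof.* Put $a=(\mu_*-1)/\sigma_*$, $b=(\mu_*+1)/\sigma_*$ and $e_j(z)=E(z+Z)_+^j$. Stationarity in (1) reads
$$(1-\eta)e_1(-a)=\eta e_1(b),\qquad2(b-a)=\frac{e_2(-a)}{e_1(-a)}+\frac{e_2(b)}{e_1(b)}.$$
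Since $a<b$, the first equation forces $b\to\infty$. Since $e_2(z)/e_1(z)=z_++O(1)$, the second forces $a>0$ and $b=2a+O(1)$. Thus $\eta=\exp(-(1+o(1))a^2/2)$, while $\mu_*/\sigma_*=(a+b)/2=3a/2+O(1)$. The Gaussian tail estimate finishes the proof. □

For comparison, the nearest neighbor rule has limiting excess error $\eta(1-2\eta)$. At low noise, boosted trees overfit much less.

## 6 Conclusion

We have found the order of the maximum margin and the exact limiting error of margin maximizing tree boosting in fixed dimension. The final classifier is inconsistent at every noise level in $(0,1/2)$, although its excess error is small at low noise. The following remain open: 1) removing the exceptional sample sizes for $q\ge3$; 2) depth at least three in dimension at least three; 3) noise rates that vary with $x$; 4) Adaboost with full steps, which need not maximize the margin.

## A Appendix: Proof

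Put $n=\log_2m$, and write $P_m$ for the sample average. The constant $C$ depends only on $q$ and $\eta$, and on $d$ in A.6. Limits are taken with all other named constants fixed. "W.h.p." means with probability tending to one. The standard Gaussian and empirical process inequalities used below can be found in [21].

### A.1 Complexity bounds

Let $E_j$ average a function of one variable over dyadic intervals of length $2^{-j}$. Put $\Delta_0=E_0$, $\Delta_a=E_a-E_{a-1}$ and
$$\Pi_j=\sum_{a=0}^j\Delta_a\otimes E_{j-a}.$$
This is an orthogonal projection of rank $\asymp j2^j$. Fix
$$J=\lfloor n-\tfrac12\log_2n\rfloor,\qquad k=\lfloor n^{1/7}\rfloor,\qquad\tau=n^{-1/6},\qquad\Pi=\sum_{k<a\le J}\Delta_a\otimes E_{J-a},$$
and let $V$ be the range of $\Pi$. Put $F(\rho,\delta)=\{f:|f|_1\le\rho r,\ \|f\|\le\delta\}$.

Let $\nu=m^{-1}\sum\epsilon_i\delta_{x_i}$, with independent random signs $\epsilon_i$, and let $\mathfrak R(\mathcal A)=E\sup_{f\in\mathcal A}\nu(f)$. For a 1-Lipschitz loss, symmetrization and contraction bound the expected one-sided uniform deviation over $\mathcal A$ by $2\mathfrak R(\mathcal A)$.

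The *width* of $\mathcal A$ is $E\sup_{\mathcal A}W$. A sequence of sets is *small* if for each $\delta>0$ it has $\delta$-nets of size $e^{o(m)}$. By Sudakov's inequality, sets of width $o(\sqrt m)$ are small.

**Lemma A.1.**

*(a) $U(t)\asymp t^{2/3}\log t$ for large $t$, and $r\asymp mn^{-3/2}$.*

*(b) For $\delta\ge\rho/m$, the width of $F(\rho,\delta)$ is at most $C\sqrt{\rho\delta m}$. The ball $|f|_1\le\rho r$ has a $\delta$-net of size $\exp(C\rho m/\delta)$.*

*(c) $\mathfrak R(F(\rho,\delta))\le C\sqrt{\rho\delta}+o(1)$. The set $(I-\Pi)F(\rho,\delta)$ has width $o(\sqrt m)$ and Rademacher complexity $o(1)$.*

*(d) $\lim_{T\to\infty}\limsup_mE\sup_{F(\rho,\delta)}P_m(|f|-T)_+=0$.*

*Proof.* Let $z=(I-\Pi_j)1_{[0,u]}$, and use the identity
$$I-\Pi_j=\sum_{a\le j}\Delta_a\otimes(I-E_{j-a})+(I-E_j)\otimes I.$$
If $x$ and $u$ share $N_1$ and $N_2$ leading binary digits in the two coordinates, then $|z(x)|\le(N_1+N_2+2-j)_+$. Hence $Ee^{|z|/2}1_{z\ne0}\le Cj2^{-j}$. Anchored rectangles have polynomial covering numbers, so Dudley's bound gives
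$$E\sup_{|f|_1\le1}W((I-\Pi_j)f)\le Cj2^{-j/2}.\tag{3}$$

(a) By (3), $U(t)\le Cj2^j+Ctj2^{-j/2}$. Take $2^j\asymp t^{2/3}$.

For the lower bound we use [15]: bivariate distribution functions on the square have $L^2$ entropy $\asymp\epsilon^{-1}\log^{3/2}(1/\epsilon)$. Multiply this class by $t$, and compare its entropies at scales $s$ and $s/C$. Some ball of radius $s$ contains an $s/C$-separated set of log-cardinality $\gtrsim(t/s)\log^{3/2}(t/s)$. After subtracting the center, Sudakov's inequality gives
$$U(Ct)\ge C^{-1}\sqrt{ts}\log^{3/4}(t/s)-s^2.$$
Take $s$ to be a small multiple of $t^{1/3}\log^{1/2}t$. The order of $r$ follows from Definition 2.

(b) We may assume $\delta\le\rho r$. The width is at most $C\delta\sqrt{j2^j}+C\rho rj2^{-j/2}$; take $2^j\asymp\rho m/(\delta n)$. Apply Sudakov's inequality at scales $\delta,2\delta,4\delta,\dots$ and multiply the local covering numbers.

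(c) Let $2^j\asymp Lm/n$. Round $u$ to a grid of mesh $m^{-3}$, which changes $\sup_u|\nu(z)|$ by $O(1/m)$ in expectation. Bernstein's inequality and a union bound over the grid give
$$E\sup_{|f|_1\le r}\nu((I-\Pi_j)f)\le C(L^{-1/2}+n^{-1/2}).\tag{4}$$
Also $E\|\Pi_j\nu\|^2\le CL$. Taking $L=\rho/\delta$ proves the first claim. For the second, use (3) and (4) with $j=J$, and note that $\Pi_J-\Pi$ has rank $O(k2^J)=o(m)$.

(d) Keep $2^j\asymp Lm/n$, and let $N\asymp Lm$ be the rank of $\Pi_j$. Use its orthonormal basis of Haar functions times interval indicators. Write $f=f^1+f^2+(I-\Pi_j)f$, where $f^1$ collects the coefficients of modulus at most $\Lambda/\sqrt N$.

The function $f^1$ lies in a cube with $2^N$ vertices. By Azuma's inequality each vertex is $C\Lambda$-subgaussian as a function of $x$. By convexity, $E\sup P_m(f^1)^2\le C\Lambda^2(1+L)$.

The function $f^2$ has at most $\delta^2N/\Lambda^2$ coefficients, and each coefficient of $\nu$ has fourth moment at most $4/m^2$. By Cauchy–Schwarz, these functions have Rademacher complexity at most $C\delta(\delta L/\Lambda)^{1/2}$. So the expectation in (d) is at most
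$$C\big[(\Lambda^2(1+L)+\delta^2)/T+\delta(\delta L/\Lambda)^{1/2}+\rho L^{-1/2}\big]+o(1).$$
Choose $L$, then $\Lambda$, then $T$ large. □

### A.2 Gaussian approximation

For $k<a\le J$, a *block* of shape $a$ is a dyadic rectangle $R$ with sides $2^{k-a}$ and $2^{a-J}$. There are at most $J2^{J-k}$ blocks, each of area $2^{k-J}$. Each holds at most $2m|R|$ sample points, except with probability $O(m^{-p})$ for every $p$. We ignore this exceptional event.

For $b\in V$, let $d_a=(\Delta_a\otimes I)b$. If $R$ has shape $a$, let $b_R=d_a1_R$. This splits $V$ into orthogonal subspaces $V_R$ of dimension $2^{k-1}$.

The $d_a$ are martingale differences for the $\sigma$-fields $\mathcal F_a$ generated by the second coordinate and the first $a$ digits of the first coordinate. For $s=(s_R)$ put
$$\sigma_s(x)^2=\sum_{R\ni x}s_R^2/|R|.$$
Then $\|\sigma_s-\sigma_{s'}\|\le|s-s'|$, where $|\cdot|$ is the Euclidean norm. Write $\sigma_b$ when $s_R=\|b_R\|$, so that $\sigma_b^2=\sum_aE[d_a^2\mid\mathcal F_{a-k}]$.

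The Gaussian substitute for $b(x)$ is
$$G(b)=\sum_{R\ni x}\langle G_R,b_R\rangle/\sqrt{|R|},$$
where the $G_R$ are independent standard Gaussian vectors in $V_R$.

Fix a function $g$ and $\gamma>0$. The *test functions* are
$$\phi=c^{\,i}(\tanh g)^je^{-\sigma_s^2},\qquad i\in\{0,1\},\quad j\in\{0,\dots,\lfloor1/\gamma\rfloor\},\quad|s|\le1/\gamma.$$
Each defines a seminorm on $V$,
$$p_\phi(b)=\sum_aE\big|E[\phi d_a\mid\mathcal F_{a-k}]\big|\le\|\phi\|\,\|b\|.$$
Let $\mathcal D_\gamma(g)\subset V$ consist of:

- the unit vectors with at most $2^Jn^{3/8}$ nonzero basis coefficients;
- all $v$ such that $\langle\cdot,v\rangle\le p_\phi$ for some test function $\phi$.

Call $b$ *$(\gamma,g)$-regular* if $\langle b,v\rangle\le\gamma$ for every $v\in\mathcal D_\gamma(g)$. This is a symmetric convex condition.

The set $\mathcal D_\gamma(g)$ is small, uniformly in $g$. The sparse vectors are small by counting. For a fixed $\phi$, the second family has width at most
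$$\sum_a2^{(J-k)/2}\|(\Delta_a\otimes I)\phi\|\le\sqrt{J2^{J-k}}=o(\sqrt m).$$
Finally, $\phi$ is Lipschitz in $s$, which has $o(m)$ coordinates, and $p_\phi$ is Lipschitz in $\phi$.

**Lemma A.2.** *Let $\gamma_m\to0$. Let $b^1,\dots,b^p$ be $(\gamma_m,g)$-regular with bounded norms, and let $|s|$ be bounded. For bounded continuous $\Psi$,*
$$E\Psi(c,g,\sigma_s,b^1,\dots,b^p)-E\Psi(c,g,\sigma_s,G(b^1),\dots,G(b^p))\to0,$$
*uniformly over these choices. The ranges of $g$ and $\sigma_s$ are compactified by adding their infinite endpoints.*

*Proof.* By tightness and Stone–Weierstrass, it suffices to show
$$E\phi_0(e^{\mathrm ib}-e^{-\sigma_b^2/2})\to0$$
for a test function $\phi_0$ with bounded parameters and a fixed linear combination $b$ of the $b^l$.

Clip each $d_a$ to $[-\tau,\tau]$. This changes $O(2^J\tau^{-2})$ coefficients. The removed part $v$ satisfies $\|v\|^2\le\langle b,v\rangle$, so regularity gives $\|v\|=o(1)$. We may therefore assume $|d_a|\le\tau$.

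The variables $d_a^2-E[d_a^2\mid\mathcal F_{a-k}]$ are orthogonal at distance at least $k$. Hence
$$E\Big(\sum_ad_a^2-\sigma_b^2\Big)^2\le2k\tau^2\|b\|^2\to0.\tag{5}$$

We use McLeish's product [18]. For fixed $Q$, set
$$\chi_a=1\Big\{\sum_{a'\le a-k}d_{a'}^2\le Q\Big\},\qquad M_a=\prod_{a'\le a}(1+\mathrm i\chi_{a'}d_{a'}).$$
Then $|M_a|^2\le e^{Q+1}$. Taylor's formula and (5) give
$$E|e^{\mathrm ib}-M_Je^{-\sigma_b^2/2}|\le2\|b\|^2/Q+o(1).$$
With the test function $\phi=\phi_0e^{-\sigma_b^2/2}$,
$$E\phi(M_J-1)=\mathrm i\sum_aE\big[M_{a-1}\chi_ad_a\,(\Delta_a\otimes I)\phi\big].$$
Replacing $M_{a-1}$ by $M_{a-k}$ costs $O_Q(k\tau)=o(1)$. What remains is $O_Q(p_\phi(b))=o(1)$. Now let $Q\to\infty$. □

The next lemma transfers this approximation to optimization. Let $Z_{iR}$ be independent standard normals, and put
$$\zeta_i(b)=\sum_{R\ni x_i}Z_{iR}\|b_R\|/\sqrt{|R|}.$$
For $w\in\mathbb R^m$, let $w_R$ be its restriction to the sample points in $R$.

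**Lemma A.3.** *Let $B\subset V$ be a bounded set of $(\gamma_m,g)$-regular functions, with $\gamma_m\to0$. Suppose each difference of two members equals $\Pi f$ for some $f$ with $|f|_1\le Cr$ and $\|f-\Pi f\|\le2\gamma_m$. Let $\chi=\chi(g,\sigma_s)\ge0$ be a fixed bounded continuous function that vanishes for large $|g|$, with $|s|$ bounded. Define*
$$\mathcal Q=\inf_{b\in B}\ \max_{0\le w_i\le\chi(x_i)}\frac1m\Big[\sum_iw_i\big(1-y_ig(x_i)-\zeta_i(b)\big)-\sum_R\frac{|w_R|\,W(b_R)}{\sqrt{|R|}}\Big].$$
*Then*
$$E\inf_{b\in B}P_m\,\chi\,(1-y(g+b))_+\ge E\mathcal Q-o(1).$$
*If $B$ is convex, the two expectations differ by $o(1)$. Both errors are uniform in $B$, $g$ and $s$.*

*Proof.* First we replace $b(x_i)$ by independent copies $G_i(b)$. By Lemma A.1(b,c), restricting $B$ to a $\delta$-net of size $e^{Cm/\delta}$ costs $C\sqrt\delta+o(1)$ times $\sup\chi$, in either model.

Next replace the minimum of the total loss by $-\beta^{-1}\ln\sum_b\exp(-\beta\cdot\text{total loss})$. After division by $m$, this costs at most $C/(\delta\beta)$.

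Now exchange the rows one at a time. Given the other rows, the current row contributes $-\beta^{-1}\ln X$, where $X$ is a weighted average of $\exp(-\beta\cdot\text{loss of }b)$ over the net. By Lemma A.2, each moment of $X\in(0,1]$ agrees in the two models up to $o(1)$, uniformly in the weights. By Jensen's inequality, $-\ln X$ is bounded in $L^2$. Thus $E\ln X$ also agrees up to $o(1)$. Sum over the rows, and let $\beta\to\infty$ and then $\delta\to0$.

Gordon's theorem [11] says the following. Suppose centered Gaussian arrays satisfy $EX_{uv}X_{u'v'}\ge EX'_{uv}X'_{u'v'}$, with equality when $u=u'$. Then, for any constants $a_{uv}$,
$$E\min_u\max_v(X_{uv}+a_{uv})\ge E\min_u\max_v(X'_{uv}+a_{uv}).$$
Write the hinge loss as a maximum over $w$, absorb $y_i$ into $G_i$, and take
$$-X_{bw}=\sum_iw_iG_i(b)+\sum_R\frac{Z'_R|w_R|\|b_R\|}{\sqrt{|R|}},\qquad-X'_{bw}=\sum_iw_i\zeta_i(b)+\sum_R\frac{|w_R|W(b_R)}{\sqrt{|R|}},$$
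with new standard normals $Z'_R$. The covariance difference is
$$\sum_R|R|^{-1}\big(|w_R||w'_R|-\langle w_R,w'_R\rangle\big)\big(\|b_R\|\|b'_R\|-\langle b_R,b'_R\rangle\big)\ge0,$$
and it vanishes if $b=b'$ or $w=w'$. The $Z'$ term is uniformly $O\big((m\sum_RZ_R'^2)^{1/2}\big)$, which is $o(m)$ in mean. This gives the lower bound.

For convex $B$, exchange the minimum and maximum. Apply the theorem to the negated arrays with $w$ as the outer index, and then use $\max\min\le\min\max$. □

**Lemma A.4.** *Fix $M\ge1$. For some $\gamma_m\to0$, the ball $|f|_1\le2r$ can be partitioned into at most $\exp(Cm/M+o(m))$ cells. Each cell has a function $g$ and a vector $s$ with $|s|\le M+1$. Each of its members can be written $f=g+b_f+z_f$, where:*

- *$b_f\in V$ is $(\gamma_m,g)$-regular;*
- *$s_R-m^{-2}\le\|(b_f)_R\|\le s_R$ for all $R$;*
- *$z_f\in(I-\Pi)F(8,2M)$ and $\|z_f\|\le\gamma_m$.*

*Proof.* This is an energy decrement argument, as in [19]. Fix $\gamma$. Choose $f_0$ from an $M$-net of the ball with $\|f-f_0\|\le M$. Choose $z_0$ from a $\gamma$-net of the small set $(I-\Pi)F(4,M)$, within $\gamma$ of $(I-\Pi)(f-f_0)$. Start with $g=f_0+z_0$ and $b=\Pi(f-f_0)$.

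If $b$ is not regular, some $v$ in a fixed $\gamma/(2M)$-net of $\mathcal D_\gamma(g)$ has $\langle b,v\rangle\ge\gamma/2$. Move $\gamma v/2$ from $b$ to $g$. This lowers $\|b\|^2$ by at least $\gamma^2/4$, so there are at most $4M^2/\gamma^2$ steps. Finally round the block norms up to multiples of $m^{-2}$.

Label $f$ by all these choices. For each $f_0$ there are $e^{o(m)}$ labels. Let $\gamma$ tend to zero sufficiently slowly. □

**Lemma A.5.** *Let $\mathcal L=\inf_fP_m\psi_f$, where $\psi_f\ge0$.*

*(a) If $\sup_fE\psi_f^2\le v$, then $P(\mathcal L\le E\mathcal L-t)\le e^{-mt^2/2v}$.*

*(b) If $\sup_fEe^{\psi_f/C}\le2$, then $P(\mathcal L\ge E\mathcal L+t)\le e^{-mt^2/C'}$ for $0<t\le1$.*

*Proof.* Removing example $i$ lowers $m\mathcal L$ by an amount between $0$ and the loss at $i$ of a minimizer for the other examples. That minimizer is independent of example $i$; if it does not exist, use approximate minimizers.

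Thus each Doob martingale increment is the centered version of a nonnegative variable that inherits the assumed moment bound, conditionally on the past. For (a), use $e^{-u}\le1-u+u^2/2$ for $u\ge0$. For (b), use Bernstein's inequality. □

### A.3 Lemma 1.1 and the white noise solution

Let $\hat f_t$ be the maximizer in Definition 2, and put $\hat b=\kappa\hat f_{t_m}$. As a function of $W$, the map $\hat f_t$ is odd, monotone and 1-Lipschitz, as for any projection on a convex set. Strong concavity gives $E\|\hat f_t\|^2\le2U(t)$. By the Gaussian Poincaré inequality, the maximum value is $(1+o_P(1))U(t)$.

Since $\kappa\asymp m^{-1/2}$, Gaussian concentration and a union bound give
$$\sup_{v\in\mathcal D}|\langle\hat b,v\rangle|=o_P(1)\quad\text{for every deterministic, bounded, small }\mathcal D.\tag{6}$$

Two scaling facts will be used. First, the maximum of $W(f1_Q)-\frac12\|f1_Q\|^2$ over $|f|_1\le t$, for a rectangle $Q$, has mean $U(t\sqrt{|Q|})$. Second, for fixed $\lambda\ge1$ and large $t$,
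$$E\sup_{|f|_1\le Ct}\{W(f)-\tfrac\lambda2\|f\|^2\}=U(C\lambda t)/\lambda\le C'\lambda^{-1/3}U(t).\tag{7}$$
So a perturbation with $|\cdot|_1$-norm $O(t)$ and squared $L^2$ norm $o_P(U(t))$ changes the objective by $o_P(U(t))$. Call such a perturbation *negligible*.

**Slices.** Allow $m$ to be real, so that every large $t$ equals some $t_m$. Let $2^j\asymp r/n$. Apply $I-E_j$ in either coordinate. It maps $V$ to a space of dimension $O(2^J\log n)=o(m)$, and hence maps $F(1,C)$ to a small set. By (6), $\|(I-E_j)\hat b\|=o_P(1)$.

By Fubini's theorem, we can choose the sides of a rectangle $Q$, within any fixed distance of prescribed positions, so that two things hold. The corner values of $\hat b$ are $O_P(1)$. On each side, $\hat b$ is within $o_P(1)$ in $L^2$ of a step function with at most $2^j$ pieces and total coefficient weight $o_P(r)$.

Let $\pi$ clip both coordinates to $Q$. Then $\hat b1_Q$ differs from $\hat b\circ\pi$ by four side terms and four corner terms. On any fixed larger square, $\hat f_t1_Q$ is therefore a negligible perturbation of an ensemble of norm at most $(1+o_P(1))t$.

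**Tiling.** Choose $Q$ with its sides within $\delta$ of those of the unit square. Discarding the four outer strips loses at most $(C\delta^{1/3}+o_P(1))U(t)$ from the objective.

Divide the square into $\ell^2$ equal tiles. In each, place the rescaled function $\ell\hat f_t1_Q$, computed from that tile's noise. The sum $\tilde f$ has objective at least $\ell^2U(t)(1-C\delta^{1/3}-o_P(1))$. It is a negligible perturbation of an ensemble of norm at most $(1+o_P(1))\ell^3t$. Letting $\delta\to0$,
$$U(\ell^3t)\ge(1-o(1))\,\ell^2U(t).\tag{8}$$

Put $u(s)=\ln U(e^s)-2s/3$, which is $O(\ln s)$. By (8), the increments $u(s+3\ln\ell)-u(s)$ are at least $-o(1)$. Their averages over $[1,S]$ tend to zero, by telescoping. So they tend to zero outside a set of density zero.

Diagonalize over ratios of integers and use the monotonicity of $U$. This gives $U(\lambda t)/U(t)\to\lambda^{2/3}$ for all $\lambda$, along a set of $t$ of logarithmic density one. The function $\ln U(t)$ is 2-Lipschitz in $\ln t$ and asymptotic to $\frac23\ln t$. Hence the corresponding sample sizes also have logarithmic density one.

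**Depth two.** We reverse (8). The mixed derivative of a tree of depth two has mass at most 4 in the open square. On a rectangle $Q$ with generic sides,
$$f(x)=\tfrac14\int_Q\operatorname{sgn}(x^{(1)}-u^{(1)})\operatorname{sgn}(x^{(2)}-u^{(2)})\,\partial_1\partial_2f(du)+\text{an additive function}.$$
The additive function is half the sum of the four side restrictions, minus the mean corner value. The integrand is itself a tree of depth two.

Apply this to $\hat f_{\ell^3t}$ on an inner rectangle $Q$ of each tile, with sides chosen as above and within $\delta$ of the tile's sides. Up to negligible perturbations, the restrictions have norms $t_Q$ with $\sum t_Q\le(1+o_P(1))\ell^3t$.

The maximum on each $Q$ is concentrated and monotone in the budget, so it concentrates uniformly over these budgets. As $U$ is concave, the inner rectangles contribute at most
$$\sum_QU(t_Q/\ell)+o_P(U(t))\le(\ell^2+o_P(1))U(t).$$
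The remaining strips contribute $O_\ell(\delta^{1/3})U(t)$. So (8) is an asymptotic equality along all $t$. This proves Lemma 1.1. □

From now on, $m\in\mathcal M$. Write $\hat b_R=(\Pi\hat b)_R$, and set
$$\hat s_R^2=E\|\hat b_R\|^2,\qquad\omega_R=EW(\hat b_R)/(\sqrt m\,|R|).$$

**Lemma A.6.**

*(a) $\sigma_{\hat s}\to\sigma_*$ in $L^2$, and $E\sum_R(\|\hat b_R\|-\hat s_R)^2\to0$.*

*(b) $\omega_R\ge0$, $\sum_{R\ni x}\omega_R\to\omega_*$ in $L^1$, and $E\sum_R\big|W(\hat b_R)-\sqrt m|R|\omega_R\big|=o(\sqrt m)$.*

*(c) For some $\epsilon_m$ with $E|\epsilon_m|\to0$, every ensemble $f$ satisfies*
$$\frac{W(f)}{\sqrt m}\le\Big(\frac{\omega_*}2+\epsilon_m\Big)\frac{|f|_1}r+\frac{\omega_*}{2\sigma_*^2}\langle\hat b,f\rangle.$$

*Proof.* Write $t=t_m$. The convex function
$$a\mapsto E\max_{|f|_1\le t}\{aW(f)-\tfrac12\|f\|^2\}=a^2U(t/a)$$
is asymptotic to $a^{4/3}U(t)$. Its subgradients at $a=1$ give $EW(\hat f_t)\sim\frac43U(t)$, and hence $E\|\hat f_t\|^2\sim\frac23U(t)$. By concentration, $W(\hat b)/\sqrt m\to\omega_*$ and $\|\hat b\|^2\to\sigma_*^2$ in mean. The first-order optimality condition for $\hat f_t$ now gives (c).

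The Poincaré inequality gives
$$\operatorname{Var}\|\hat b_R\|\le\kappa^2,\qquad\operatorname{Var}W(\hat b_R)\le2\hat s_R^2+\kappa^22^k.$$
Summing over the blocks gives the last assertions of (a) and (b). Gaussian integration by parts and monotonicity give $\omega_R\ge0$.

It remains to show that the two profiles are nearly constant in $x$. Build $\tilde f$ from $\hat f_{t/\ell^3}$, shifting the tiling uniformly on the torus. Then $(\tilde f,W)$ is stationary. At most $2\ell$ tiles wrap around the boundary, and they raise the norm by a factor of at most $1+C/\ell$.

After a negligible perturbation and a shrinkage, $\tilde f$ is thus feasible and nearly optimal, by Lemma 1.1. Strong concavity puts it near $\hat f_t$. Let $\delta\to0$ and $\ell\to\infty$ slowly. We obtain a stationary $\tilde b=\kappa\tilde f$ with $|\tilde b|_1\le Cr$ and $E\|\tilde b-\hat b\|^2\to0$.

For $\tilde b$, the analogues of $\hat s_R$ and $\omega_R$ depend only on the shape of $R$, so both profiles are constant. This proves (a), with the constant identified by $E\|\Pi\hat b\|^2\to\sigma_*^2$, which follows from (6).

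For (b), write
$$\sum_R|EW(\hat b_R-\tilde b_R)|=EW(O(\hat b-\tilde b)),$$
where $O$ is a deterministic signed sum of block projections. Since $O$ is a contraction, (7) also holds with $W\circ O$ in place of $W$. So this sum is $o(\sqrt m)$. The constant is identified by $EW(\Pi\hat b)/\sqrt m\to\omega_*$, using Lemma A.1(c). □

### A.4 Lemma 1.2

We consider fitting ensembles with $|f|_1\le2r$. Put $u_f(T)=E\min(|f|,T)$, and write $\sigma=\sigma_s$ for the profile of the cell of $f$. Since $P(|g+\sigma Z|\ge\sigma\mid x)\ge1/4$, Lemma A.2 gives, for fixed $0\le T<T'$,
$$\int_T^{T'}P(\sigma>z)\,dz\le4\big(u_f(T')-u_f(T)\big)+o(1).\tag{9}$$

**Step 1: for each fixed $T$, w.h.p. all these $f$ have $u_f(T)\le C$.**

First we bound the Rademacher complexity of a cell. Take $2^j\asymp Lm/n$ and $\rho=\Pi_j\nu$, so that $E\|\rho_R\|^2\le CL|R|/n$. For $f,f'$ in the cell,
$$\langle\rho,f-f'\rangle\le2\sum_Rs_R\|\rho_R\|+2\gamma_m\|\rho\|.$$
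Each point lies in at most $n$ blocks, so the right side has mean at most $C\sqrt L\,E\sigma+o(1)$. Add (4) and choose $L=1/(1+E\sigma)$. This gives $\mathfrak R(\text{cell})\le C\sqrt{1+E\sigma}$.

Use cells with $M=T\ge1$ and the loss $\psi_f=\min((-yf)_+,T)$. Its mean is at least $\eta u_f(T)$, and it vanishes on the sample if $f$ fits.

Apply Talagrand's inequality to the members of a cell whose mean loss is in $[z,2z]$, for dyadic $1\le z\le T$. Their variances are at most $2Tz$. With failure probability $e^{-C'm/T}$, the deviation is at most $C(\sqrt{1+E\sigma}+\sqrt z)$. Choose $C'$ large and take a union bound over the cells. Then w.h.p. $u_f(T)\le C\sqrt{1+E\sigma}$ for every fitting $f$.

Now use (9) and $E[\sigma;\sigma>T']\le(T+1)P(\sigma>T')^{1/2}$. For fixed $T'$, w.h.p.
$$u_f(T)\le C\Big(1+u_f(T')+T\sqrt{(1+u_f(T'))/T'}\Big)^{1/2}.$$
Suppose that $u_f(T)\le KT^\alpha$ holds w.h.p. for each fixed $T\ge1$, where $K\ge1$. Taking $T'=T^{2/(1+\alpha)}$ gives the same statement with $(K,\alpha)$ replaced by $(C\sqrt K,\alpha/(1+\alpha))$. Start from $(1,1)$. After $j$ steps the exponent is $1/(j+1)$ and the constant is at most $C^2$. Taking $j\ge\ln T$ proves the claim.

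**Step 2: an inequality for each cell.**

Fix $\lambda\in(0,2]$, $\delta>0$ and $T\ge1$. Intersect the cells with the ball $|f|_1\le\lambda r$. Let $\Omega=\{x:|g|\le T,\ \sigma\le T\}$. We show that, for $M=M(\delta,T)$ large, w.h.p. every cell containing a fitting ensemble satisfies
$$E[\omega(cg,\sigma);\Omega]\le\frac{\omega_*}2\Big(\lambda+\frac{E\sigma}{\sigma_*}\Big)+3\delta.\tag{10}$$

For $\xi=(1-Y\mu-\sigma Z)_+$, consider the weight $\min(\xi/\omega(\mu,\sigma),\Lambda)$. Its second moment is at most one. Choose $\Lambda$ so that its product with $\xi$ has mean at least $\omega(\mu,\sigma)-\delta$ whenever $|\mu|,\sigma\le T$.

Let $\chi\in[0,\Lambda]$ be a continuous cutoff that equals $\Lambda$ on $\Omega$ and vanishes if $|g|$ or $\sigma$ exceeds $2T$. Put
$$\mathcal L=\inf_{f\in\text{cell}}P_m\,\chi\,(1-yf)_+.$$
By Lemma A.1(c), dropping $z_f$ changes $E\mathcal L$ by $o(1)$. So Lemma A.3 applies.

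Throughout the cell, $\zeta_i(b_f)$ equals $\sigma(x_i)Z_i$ up to a uniformly negligible error, for independent standard normals $Z_i$. In $\mathcal Q$, use the weight above on $\Omega$, with $\mu=c(x_i)g(x_i)$, and use zero elsewhere. The first sum then contributes at least $E[\omega(cg,\sigma);\Omega]-\delta$ in mean.

These weights are independent of $W$. By Bernstein's inequality, $|w_R|\le(1+o(1))\sqrt{m|R|}$ for all blocks w.h.p. By the Gaussian contraction principle, the second sum costs at most
$$\frac{E\sup_fW(b_f)}{\sqrt m}+o(1)\le\frac{E\sup_{f,f'}W((f-f')/2)}{\sqrt m}+o(1).$$
Moreover,
$$E\sup_{f,f'}\langle\hat b,(f-f')/2\rangle\le\sum_R\hat s_Rs_R+o(1)\le E\sigma_{\hat s}\sigma+o(1)=\sigma_*E\sigma+o(1).$$
Lemma A.6(c) now bounds the cost by $\frac{\omega_*}2(\lambda+E\sigma/\sigma_*)+o(1)$. A cell that violates (10) therefore has $E\mathcal L\ge\delta$ for large $m$.

Stop the martingale $b_f$ just before $\sum_aE[d_a^2\mid\mathcal F_{a-k}]$ exceeds $4T^2$. This shows that $E[b_f^2;\sigma\le2T]\le4T^2$. So the losses in $\mathcal L$ have second moments at most $C\Lambda^2T^2$, independently of $M$. By Lemma A.5(a),
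$$P(\mathcal L=0)\le\exp\big(-m\delta^2/(C\Lambda^2T^2)\big).$$
For large $M$, a union bound over the cells proves (10).

**Step 3: conclusion.**

Put $T_1=1/\delta$, $M_j=M(\delta,T_j^2)$ and $T_{j+1}=T_j^2+(M_j+1)^2/\delta$. By Step 1, w.h.p. every fitting $f$ has an index $j\le C/\delta$ with $u_f(T_{j+1})-u_f(T_j)\le\delta$. Use its cell for $T=T_j^2$ and $M=M_j$.

By (9) and $\|\sigma\|\le M_j+1$, we have $E(\sigma-T_j)_+\le6\delta$. Step 1 and Lemma A.2 also give $P(\Omega^c)\le C/T_j^2$. Hence $E[1+\sigma;\Omega^c]\le C\delta$, and (10) becomes
$$0\le E[\Gamma(cg,\sigma);\Omega]\le\frac{\omega_*}2(\lambda-1)+C\delta.$$

For $\lambda<1$ and small $\delta$ this is impossible, which proves the first assertion. For $\lambda=1+\delta$, it forces $(cg,\sigma)$ to approach $(\mu_*,\sigma_*)$ in measure as $\delta\to0$. Indeed, the convex function $\Gamma$ is bounded away from zero outside each neighborhood of its unique zero. Lemma A.2 then gives the limit law of $cf$. □

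### A.5 Lemma 1.3

**Step 1: fitting on average.**

Let $g=\mu_*c$. Let $\mathcal B$ consist of the ensembles $f$ for which $\Pi f$ is $(\gamma_m,g)$-regular and
$$|f|_1\le r,\qquad\|f-\Pi f\|\le\gamma_m,\qquad\sum_R(\|f_R\|-\hat s_R)_+^2\le\gamma_m.$$
This set is convex, symmetric and bounded in $L^2$. By (6) and Lemma A.6(a), it contains $\hat b$ w.h.p., provided $\gamma_m\to0$ slowly.

For a deterministic linear functional $\Theta$, put $\mathcal B_\Theta=\{f\in\mathcal B:\Theta(f)\ge0\}$. We claim that, uniformly in $\Theta$,
$$E\inf_{f\in\mathcal B_\Theta}P_m(1-y(g+f))_+\to0.\tag{11}$$

Drop $f-\Pi f$ using Lemma A.1(c). Apply Lemma A.3 to $\Pi\mathcal B_\Theta$, with $\chi=1$ on the range of $g$. We evaluate the inner maximum in $\mathcal Q$ at $\Pi\hat b$.

By Lemma A.6, at a cost $o_P(1)$ we may replace $\zeta_i$ by $\sigma_*Z_i$ and $W(\hat b_R)$ by $\sqrt m|R|\omega_R$. Put $\xi_i=(1-y_ig(x_i)-\sigma_*Z_i)_+$. Uniformly over $w\in[0,1]^m$,
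$$\sum_iw_i\xi_i=\frac1{\omega_*}\sum_R\omega_R\langle w_R,\xi_R\rangle+o_P(m)\le\sum_R\omega_R|w_R|\sqrt{m|R|}+o_P(m).$$
The last step uses $|\xi_R|/\sqrt{m|R|}\to\omega_*$ in mean, uniformly in $R$. The final sum is exactly the term subtracted in $\mathcal Q$. So the inner maximum at $\Pi\hat b$ is $o_P(1)$.

Since $\hat b$ is odd in $W$, it lies in $\mathcal B_\Theta$ with probability at least $1/2-o(1)$, independently of the data. Given the data, $\mathcal Q$ is $O(m^{-1/2})$-Lipschitz in the Gaussian variables, and it is at most $1+|\mu_*|$. Concentration gives $E\mathcal Q\le o(1)$, proving (11).

**Step 2: a discrepancy estimate.**

For $v\in\mathbb R^m$, let $\operatorname{disc}(v)$ be the maximum of $|\sum_{x_i\in Q}v_i|$ over rectangles $Q$.

**Lemma A.7.** *Suppose a fixed $v$ has at least $s\ge m^{3/4}$ entries of modulus at least $A$. For integers $C\le\ell\le n^2$,*
$$P\big(\operatorname{disc}(v)\le An\sqrt\ell/C\big)\le2\ell\,e^{-sn/(C\ell)}.$$

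The proof is an oscillation argument in the tradition of Schmidt [20]. For sign vectors it gives the lower bound $(\log m)^{3/2}$ for the discrepancy of random planar points. We claim no priority for that consequence or for the digit-by-digit method.

*Proof.* Call $s$ of these entries heavy. Condition on the second coordinates and order the points by them. For an interval $I$, put
$$M_t(I)=\sup_{u\in I}\sum_{i<t}v_i1\{x_i^{(1)}\le u\}.$$
Consider the 4-adic intervals in the first $h=\lfloor n/4\rfloor$ levels. If $I$ has quarters $I_1,\dots,I_4$, put $X_t(I)=M_t(I_3)-M_t(I_1)$. This equals a function of the points in $I_1\cup I_3$, plus the total weight that has arrived in $I_2$.

Let $t_1<t_2<\cdots$ be the heavy indices in $I$. Call the window $(I,j)$ *quiet* if $|X_{t_{j+\ell}}(I)-X_{t_j}(I)|\le2\epsilon A\sqrt\ell$. Fix a residue of $j$ modulo $\ell$, so that the windows in each $I$ are disjoint.

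Condition on which points lie in $I_1$, in $I_3$ and in $I_2\cup I_4$, and on the positions in $I_1\cup I_3$. The choices between $I_2$ and $I_4$ are fair coins. By the Erdős–Littlewood–Offord inequality, the windows are independently quiet with probabilities at most
$$p_j=\min\{1,\ C(\epsilon\sqrt\ell+1)/\sqrt{N_j}\}.$$
Here $N_j$ counts the window's heavy points in $I_2\cup I_4$. The $N_j$ are independent $\mathrm{Bin}(\ell,\frac12)$ variables. For a small constant $\epsilon$ and large $\ell$, we have $Ep_j\le1/100$.

Let $B(I)$ count the quiet windows of this residue in $I$ and its descendants. Suppose $I$ has $s_I$ heavy points and $h'$ remaining levels. We claim that, given the set of points in $I$,
$$Ee^{B(I)}\le\exp(s_Ih'/(50\ell)).$$
Use induction on $h'$, integrating in the following order.

1. Integrate the subtrees of $I_2$ and $I_4$. Their inductive bounds multiply to a quantity that does not depend on the coins.
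2. Integrate the coins. This gives a factor at most $\prod_j(1+2p_j)$.
3. Integrate the subtrees of $I_1$ and $I_3$. The four subtree bounds multiply to $\exp(s_I(h'-1)/(50\ell))$.
4. Integrate the $N_j$. There are at most $s_I/\ell$ windows, so the claim follows.

By Markov's inequality and a union bound over residues, at most $sh/20$ windows are quiet, except with probability $\ell e^{-0.03sh/\ell}$.

There are at least $sh-\ell\sqrt m$ windows. Each window that is not quiet has an endpoint with $|X_{t_j}(I)|>\epsilon A\sqrt\ell$. Hence at least $0.45sh$ pairs $(I,j)$ have this property.

Given the earlier points and its own coarser digits, point $t_j$ has probability $1/4$ of entering whichever of $I_1,I_3$ has the smaller $M_{t_j}$. By Azuma's inequality this happens for at least $sh/10$ of those pairs, except with probability $e^{-sh/C}$. Each time, $M_{t_j}$ drops by at least $\epsilon A\sqrt\ell$ from $I$ to that child.

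Along the nested intervals of one point, the drops sum to at most $2\operatorname{disc}(v)$. Therefore $2s\operatorname{disc}(v)\ge\epsilon A\sqrt\ell\,sh/10$. □

**Step 3: the optimal weights do not concentrate.**

The hereditary discrepancy of $m$ planar points with respect to rectangles is $O(n^{3/2})$ [16]. Linear discrepancy is at most twice hereditary discrepancy [17]. So any $v$ can be rounded to neighboring multiples of a step $\Delta$, keeping its zeros, with
$$\operatorname{disc}(v-v')\le C\Delta n^{3/2},\qquad\|v'\|_1\le\|v\|_1+C\Delta n^{3/2}.\tag{12}$$
For the second bound, round the positive and negative parts separately.

By the min-max theorem, there are weights $w_i\ge0$ of sum $m$ such that $v_i=y_iw_i$ satisfies
$$\sum_iv_if(x_i)\le m\theta^*|f|_1\quad\text{for every }f.\tag{13}$$
We may assume $\theta^*\le1/r$, so that $\operatorname{disc}(v)\le Cn^{3/2}$.

For each dyadic $A$ with $2\le A\le Cn^{3/2}$, round $v$ with step $\Delta=\max(1,A/\sqrt n)$. The result belongs to a deterministic family of at most $\exp(C(m/\Delta)\ln(2\Delta))$ vectors.

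Apply Lemma A.7 to this whole family, with amplitude $A/2$,
$$\ell=\lceil C_1n\Delta^2/A^2\rceil,\qquad s=\lceil C_2m\Delta\ln(2\Delta)/A^2\rceil.$$
Choose $C_1$ so that the discrepancy threshold exceeds $\operatorname{disc}(v')$. Then choose $C_2$ so that the union bound succeeds. W.h.p., for all these $A$,
$$\#\{i:w_i\ge A\}\le Cm\Delta\ln(2\Delta)/A^2.$$
No weight exceeds $\operatorname{disc}(v)$. Summing over dyadic levels, we find that for fixed $A\ge2$,
$$P_m\,w1_{w>A}\le C/A+o(1),\qquad P_m\,w^21_{w\le A}\le C\ln A.\tag{14}$$

**Step 4: conclusion.**

Fix $\delta>0$, and then take $A$ large. Round the vector $v1_{w>A}$ with step $\delta$ to get $v'$. Its support is $S=\{i:w_i>A\}$. By (12) and (14), $v'$ belongs to a deterministic family of at most $\exp(mA^{-1/2})$ vectors.

Fix a member of this family and condition on the examples in its support $S$. Put
$$\Theta(f)=\sum_iv'_if(x_i),\qquad\xi_f=(1-y(g+f))_+,\qquad\psi_f=\min(\xi_f,H)^2.$$
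For each fixed $H$ and large $m$, Lemmas A.2 and A.6(a) give $\sup_{\mathcal B}Ee^{\psi_f/C}\le2$, with $C$ independent of $H$.

Apply (11) and Lemma A.5(b) to the examples outside $S$, completed by $|S|$ fresh ones. Then take a union bound over the family. W.h.p., for the actual $v'$, some $f\in\mathcal B_\Theta$ satisfies
$$\sum_{i\notin S}\psi_f(x_i,y_i)\le CmA^{-1/4}.$$
By Lemma A.1(d), we can choose $H$ so that $\sup_{\mathcal B}P_m(\xi_f-H)_+\le\delta/A$ with probability at least $1-\delta$. Then (14) and Cauchy–Schwarz give
$$\frac1m\sum_{i\notin S}v_i(g+f)(x_i)\ge1-\frac CA-CA^{-1/8}\sqrt{\ln A}-\delta-o(1).$$
Since $\Theta(f)\ge0$, (12) gives
$$\frac1m\sum_{i\in S}v_i(g+f)(x_i)\ge-\frac CA-C\delta-o(1).$$

Finally replace $g$ by uniformly bounded dyadic step functions $g_m\to g$ in $L^1$, with $|g_m|_1=o(r)$. By (14), this costs at most $C/A+o_P(1)$. Inserting $g_m+f$ in (13) yields $r\theta^*\ge1-C\delta$ with probability at least $1-\delta-o(1)$. □

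### A.6 Theorem 2

Let $p=d(d-1)/2$. A tree of depth two can involve three features, when its two children split on different coordinates. Write $h=1_Lh_L+1_{L^c}h_R$, where $L$ is the root split. Then
$$h=\tfrac12(1_L-1_{L^c})h_L-\tfrac12(1_L-1_{L^c})h_R+\tfrac12(h_L+h_R).$$
Thus every ensemble is $f=\sum_{j<l}f_{lj}+f^{\rm add}$. Here $f_{lj}$ is a planar ensemble in coordinates $l,j$, with $\sum|f_{lj}|_1\le|f|_1$, and $f^{\rm add}$ is a stump ensemble of weight at most $|f|_1$.

Stump ensembles of weight $O(r)$ have $\delta$-entropy $O(r/\delta)=o(m)$. For those of bounded $L^2$ norm, the Rademacher complexity is $o(1)$. To see this, project each coordinate on $2^j\asymp r$ dyadic intervals. The projected class has dimension $o(m)$, and by Bernstein's inequality the remainder contributes
$$O\big((r/m)(\sqrt{mn/r}+n)\big)=o(1).$$
So we may add a net point for $f^{\rm add}$ to the offset $g$ of each cell, and put the remainder into $z_f$.

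Now work with the tuple $(f_{lj})$ in the direct sum of $p$ planar spaces. Coordinate $l$ plays the role of the first coordinate. Use an independent white noise for each pair. The sums defining $\sigma_s$, $G$ and $\zeta_i$ run over the blocks of all pairs. Lemma A.1 and the stopped martingale bound apply to each component. The argument needs three further changes.

**The central limit theorem.** Reveal the coordinates in order, digit by digit. Let $\mathcal F_{l,a}$ contain all coordinates before $l$ and $a$ digits of coordinate $l$. Define $p_\phi$ with these $\sigma$-fields, summed over pairs and divided by $p$. Its width bound is unchanged up to a constant. The martingale increments are $\sum_{j<l}d_a^{lj}$.

Add to $\mathcal D_\gamma(g)$ the unit vectors of the subspace in which each $d_a^{lj}$ is constant on dyadic intervals of length $\min(1,2^{a+k-J})$ in coordinate $j$. That subspace has dimension $o(m)$. For regular functions, up to $o(1)$ in $L^2$, the term $d_a^{lj}$ then has only Haar scales in $(J-a-k,J-a]$ in coordinate $j$.

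In a cross term $\sum_ad_a^{lj}d_a^{lj'}$ with $j\ne j'$, use this approximation for the first factor and clip the second at $\tau$. The summands are then orthogonal at distance at least $k$, so the cross term is $o(1)$ in $L^1$. Hence the quadratic variation is $\sigma_b^2+o_P(1)$, which is all that was used from (5). Lemmas A.2–A.4 follow as before.

**The white noise solution.** For each pair, use Definition 2 with $(\sigma_*,\omega_*)$ replaced by $(\sigma_*/\sqrt p,\omega_*/p)$. By Lemma 1.1, each component has budget $(1+o(1))rp^{-3/2}$. The total budget is $r'=(1+o(1))r/\sqrt p$.

The summed profiles satisfy Lemma A.6(a,b). Summing the inequalities in Lemma A.6(c) gives the same inequality in the direct sum, with $\sum|f_{lj}|_1/r'$ in place of $|f|_1/r$. So A.4 and Step 1 of A.5 hold with $r'$ in place of $r$.

**Rounding.** Any one pair gives (14). In Step 4 of A.5, round separately for each pair and take $\Theta(f)=\sum_{j<l}\sum_iv_i^{\prime\,lj}f_{lj}(x_i)$. This only multiplies the logarithm of the family size by $p$.

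Therefore $r'\theta^*\to1$ in probability, and the limit law is unchanged. □

## B Reference

1. R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Ann. Statist.* 26, 1998.
2. Y. Xi and Z. Xiang. New results on boosting with $L_1$ regularization. COS511 term project.
3. S. Rosset, J. Zhu and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR* 5, 2004.
4. P. Bartlett and M. Traskin. AdaBoost is consistent. *JMLR* 8, 2007.
5. W. Jiang. On weak base hypotheses and their implications for boosting regression and classification. *Ann. Statist.* 30, 2002.
6. A. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR* 18, 2017.
7. T. Liang and P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.* 50, 2022.
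8. S. Stojanovic, K. Donhauser and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
9. Y. Su, J. Li and Y. Liu. When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314.
10. N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
11. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
12. C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
13. D. Akhtiamov et al. A novel Gaussian min-max theorem and its applications. Preprint, 2024.
14. A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.
15. R. Blei, F. Gao and W. Li. Metric entropy of high dimensional distributions. *Proc. AMS* 135, 2007.
16. A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63, 2017.
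17. L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.
18. D. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 1974.
19. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
20. W. Schmidt. Irregularities of distribution VII. *Acta Arith.* 21, 1972.
21. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
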